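# Lower bounding scenarios beyond conditional means for stochastic nonlinear programs

Claude

*Autonomous unpublished manuscript*

Multistage stochastic convex programs are commonly bounded from below by replacing the random data with conditional means over a partition. We ask whether other scenario sets do better. We assume that the $d$ random variables of each period are independent of the past, enter the transition matrix affinely, and move the constraints in at most $m$ directions at any given state. Error is measured over 1-Lipschitz recourse functions. For a density bounded above and away from zero on a polytope, $K$ conditional means have error at least of order $K^{-2/d}$. We show that there are $K$ scenarios that give a lower bound and valid cuts for every such program and have error of order $K^{-\alpha}$, where $\alpha=\min\{2/m,\ 1/2+(4-m)/(2d)\}$, with an additional logarithmic factor when $2\le m\le4$. These sets can be refined without losing cuts, and the bounds converge even with incomplete recourse. The exponent is best possible (for $m=2,3$, in the worst case over the density). For the uniform distribution on $[-1,1]^d$, if $d\to\infty$, $\varepsilon\to0$ and $m\log(d/\varepsilon)=o(d)$, the smallest lower bounding set with error $\varepsilon$ has $(2.1396\ldots+o(1))^d$ scenarios. Conditional means need at least $(\pi e\varepsilon)^{-d/2}$.

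**Keywords:** Bounds, convex order, decomposition, scenario generation, stochastic programming.

## 1 Introduction

Decomposition methods for stochastic programs work with finitely many scenarios, while the underlying model often has a continuous distribution. Birge and Rosa [2] connect the two for convex programs with serially independent random transition matrices. They show that conditional means over a partition give a lower bound, and that all cuts remain valid when the partition is refined. The cost is a number of scenarios whose exponent grows with the number of random variables.

Their model has a feature that this argument does not use. A random transition matrix acts only through its product with the previous state. If many investment returns feed a few capacity rows, then at each state the recourse function depends on only a few linear combinations of the returns. These combinations change with the state, so they cannot simply be taken as new random variables. Our question is whether one fixed scenario set can still exploit this feature, and how small such a set can be.

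In section 2, we identify the scenario sets that give lower bounds for all programs in which at most $m$ combinations matter. In section 3, we construct such sets for densities bounded above and away from zero on a polytope. Up to logarithms, accuracy $\varepsilon$ takes $O(\varepsilon^{-\max\{2,m/2\}})$ scenarios per period for any fixed number $d$ of random variables. In section 4, we show that the more precise exponent of section 3 is optimal for this class of densities. Conditional means attain it only when $m=d$. In section 5, we let $d$ grow, with independent uniform returns, and find the exact exponential growth rate of the number of scenarios when $\varepsilon\to0$ and $m\log(d/\varepsilon)=o(d)$.

## 2 Lower bounding scenario sets

Bounds from partitions are developed by Birge and Wets [3]. Maggioni and Pflug [14] obtain multistage bounds from the convex order, and Maggioni and Spinelli [15] survey the area. By Strassen's theorem [21], a finite distribution lying below the true one in the convex order consists of conditional means over a possibly randomized partition; see also Massa and Siorpaes [16]. Song and Luedtke [20] and Forcier and Leclère [10] adapt partitions to the trial decisions of a given program. We instead seek one finite distribution that serves all states and all cost functions.

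To improve on conditional means we need a weaker order. For $m=1$, ours is the lift zonoid order of Koshevoy and Mosler [12], which is strictly weaker than the convex order when $d\ge2$ (see Guéant [11]). If errors of both signs are allowed, the case $m=1$ amounts to approximating zonoids by zonotopes. That problem was solved through the work of Bourgain and Lindenstrauss [4], Bourgain, Lindenstrauss and Milman [5], Matoušek [17] and Siegel [19]. Niles-Weed and Rigollet [18] obtain sampling rates, again with errors of both signs, that depend on the dimension of a projection.

These results do not give guaranteed bounds. An inclusion of zonoids is obtained by rescaling the total mass, which is not possible for a probability distribution. Also, with incomplete recourse, an arbitrarily small error of the wrong sign can produce an invalid feasibility cut. Our main step fixes the sign of the error with no loss in the rate.

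We consider the program of [2] in the form

$$
\begin{aligned}
\text{minimize}\quad & f_1(x_1)+E\,[f_2(x_2)+\cdots+f_T(x_T)]\\
\text{subject to}\quad & B_{t-1}x_{t-1}+A_tx_t\le C_t(\xi_t)x_{t-1}, && t=2,\dots,T,\\
& x_t\in X_t, && t=1,\dots,T,
\end{aligned}\tag{CNSP}
$$

where $x_t$ depends on $\xi_2,\dots,\xi_t$. Our assumptions are:

- The set $X_t$, which contains the nonlinear constraints of period $t$, is nonempty, compact and convex. The function $f_t$ is continuous and convex.
- The vectors $\xi_t\in R^d$ are independent. Their distributions $\mu_t$ have bounded support and, after a translation, mean zero.
- The map $C_t$ is affine. For each $x\in X_{t-1}$, the linear part of $\xi\mapsto C_t(\xi)x$ has rank at most $m$, where $1\le m\le d$.

We then say that the program has *noise rank* at most $m$. This holds whenever at most $m$ rows of each $C_t$ are random, however many random entries they contain. Random right-hand sides are included by fixing a component of the state at 1.

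For $\mu=(\mu_2,\dots,\mu_T)$, put $z_{T+1}=0$ and

$$
\begin{aligned}
Z_t(x,\xi;\mu)&=\min\{f_t(y)+z_{t+1}(y;\mu):\ y\in X_t,\ A_ty\le (C_t(\xi)-B_{t-1})x\},\\
z_t(x;\mu)&=\int Z_t(x,\xi;\mu)\,d\mu_t(\xi),\qquad
v(\mu)=\min_{x\in X_1}\{f_1(x)+z_2(x;\mu)\}.
\end{aligned}
$$

An infeasible problem has value $+\infty$. An *optimality cut* is an affine minorant of $z_t$ on $X_{t-1}$. A *feasibility cut* is a linear inequality that holds at each point of $X_{t-1}$ where $z_t$ is finite.

Let $\mathcal C_m$ be the class of functions $g(\xi)=\phi(P\xi)$, where $\phi:R^m\to R$ is convex. Throughout, $P$ is an $m\times d$ matrix with orthonormal rows. The class is invariant under affine changes of variable. For measures of equal mass and bounded support, define

$$
\nu\preceq_m\mu\iff \int g\,d\nu\le\int g\,d\mu\quad\text{for all }g\in\mathcal C_m,
$$

$$
e_m(\mu,\nu)=\sup\Big\{\Big|\int g\,d(\mu-\nu)\Big|:\ g\in\mathcal C_m\text{ is 1-Lipschitz}\Big\}.
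$$

Thus $\preceq_d$ is the convex order, and conditional means satisfy $\nu\preceq_d\mu$. If $\nu\preceq_m\mu$, the means agree and $\nu$ is supported in the convex hull of the support of $\mu$. We write $\mu^\lambda$ for the distribution of $\lambda\xi$. For $\mu$ of mean zero, $\mu^\lambda$ increases in the convex order with $\lambda\ge0$.

Two reductions will be used often. First, when masses and means agree, it suffices to test *normalized* functions, meaning $g\ge0$ and $g(0)=0$. This follows by subtracting a supporting affine function at the origin. Second, a convex function of $P\xi$ that is $L$-Lipschitz on a convex body agrees there with an $L$-Lipschitz member of $\mathcal C_m$. That member is the supremum of its supporting affine functions at interior points.

**Lemma 1**

Suppose that CNSP has noise rank at most $m$ and that $\nu_t\preceq_m\mu_t$ for all $t$.

(a) We have $z_t(\cdot;\nu)\le z_t(\cdot;\mu)$ on $X_{t-1}$ and $v(\nu)\le v(\mu)$. Every cut for $\nu$ is valid for $\mu$.

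(b) If, for all $t$ and $x\in X_{t-1}$, the function $Z_t(x,\cdot;\mu)$ is finite and $L_t$-Lipschitz on a convex body containing the support of $\mu_t$, then $v(\mu)-v(\nu)\le\sum_tL_t\,e_m(\mu_t,\nu_t)$.

Conversely, if $v(\nu)\le v(\mu)$ for all two-period programs of noise rank at most $m$, then $\nu\preceq_m\mu$. The largest gap among these programs with 1-Lipschitz recourse function is $e_m(\mu,\nu)$.

*Proof*

By backward induction, compactness and Fatou's lemma, $z_t$ is convex, lower semicontinuous and bounded below. The same holds for the value of the period $t$ problem as a function of its right-hand side. The rank assumption then makes $Z_t(x,\cdot;\mu)$ an increasing limit of members of $\mathcal C_m$. If (a) holds for $t+1$, we obtain

$$
z_t(x;\nu)\le\int Z_t(x,\xi;\mu)\,d\nu_t\le z_t(x;\mu).
$$

This proves (a). Under (b), the first gap is at most $\sup_{X_t}[z_{t+1}(\cdot;\mu)-z_{t+1}(\cdot;\nu)]$ and the second is at most $L_te_m(\mu_t,\nu_t)$. Induction gives (b).

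For the converse, take $X_1=\{1\}$, $f_1=0$, $f_2=\phi$, a large ball $X_2\subset R^m$, and the constraint $x_2=(P\xi)x_1$ written as two inequalities. The value is the expectation of $\phi(P\xi)$. □

**Lemma 2**

As $\lambda\uparrow1$, $v(\mu^\lambda)\uparrow v(\mu)$, where the limit may be $+\infty$.

*Proof*

Lemma 1 gives monotonicity and $v(\mu^\lambda)\le v(\mu)$. We claim that $\liminf z_t(x_k;\mu^{\lambda_k})\ge z_t(x;\mu)$ whenever $x_k\to x$ and $\lambda_k\uparrow1$. Assume this for $t+1$ and fix $\xi$. If $\liminf Z_t(x_k,\lambda_k\xi;\mu^{\lambda_k})$ is finite, take minimizers along a subsequence that realizes it. Any cluster point of these minimizers is feasible for $(x,\xi)$, so the limit is at least $Z_t(x,\xi;\mu)$. Fatou's lemma proves the claim for $t$. The same compactness argument in period 1 completes the proof. □

## 3 Construction procedure

We now drop the period index. Call $\mu$ *regular* if it has mean zero and its density lies between two positive constants on a polytope $\Xi$ and vanishes elsewhere. In sections 3 and 4, $c$ and $C$ are positive constants that depend only on $d$, $\Xi$ and the two density bounds. Put $W=[-1,1]^d$ and

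$$
\alpha=\min\Big\{\frac2m,\ \frac12+\frac{4-m}{2d}\Big\},\qquad \rho(K)=K^{-\alpha}(\log eK)^\beta,
$$

where $\beta=1/2$ for $m=2,3$, $\beta=1$ for $m=4$, and $\beta=0$ otherwise. The first term gives the minimum when $m\ge4$, and the second when $m\le4$.

The idea is to approximate $\mu$ with errors of either sign and then contract the result toward the mean. The contraction must absorb the error for every function in $\mathcal C_m$, including functions that vanish except near a vertex. We therefore approximate separately on regions that shrink toward each face. These are a form of the Macbeath regions used in cap coverings [1].

Write $\Xi=\{\xi:\ell_i(\xi)\ge0,\ i=1,\dots,p\}$ with $\ell_i(\xi)=1-a_i\cdot\xi$. The constants $C_0,A\ge1$ are fixed in the proof of theorem 1.

**Contracted Scenario Procedure**

Given a large $K$, choose a power of two $\delta<1$ with $C_0\rho(K)\le\delta<2C_0\rho(K)$.

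**Step 1** For $\xi\in\Xi$, let $s_i(\xi)$ be the least of $\delta,2\delta,4\delta,\dots$ that is at least $\ell_i(\xi)$. Partition $\Xi$ into the nonempty regions $R_s=\{\xi:s(\xi)=s\}$, and let $\mu_s$ be the restriction of $\mu$ to $R_s$. Define the *depth* $q=\min_is_i\le1$ and the symmetric convex body
$$M_s=\{w:|a_i\cdot w|\le s_i,\ i=1,\dots,p\}.$$
Note that $R_s-R_s\subset M_s$.

**Step 2** If $q=\delta$, triangulate the closure of $R_s$ using its vertices. Move the mass of $\mu_s$ to these vertices with barycentric weights, as in the Edmundson–Madansky bound. Call the result $\nu_s$.

**Step 3** If $q>\delta$, use John's theorem to choose linear coordinates in which $W\subset M_s\subset dW$. Cut $R_s$ by a grid of translates of $W/100$; at most $C$ of them meet $R_s$. In each of these cubes, replace $\mu_s$ by the measure of lemma 3 below, suitably rescaled, with at most $K_s=\lceil q^{1/4}K\rceil$ atoms. Call the sum $\nu_s$.

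**Step 4** Put $\tilde\nu=\sum_s\nu_s$ and return $\nu=\tilde\nu^{1/(1+A\delta)}$.

Three lemmas justify the procedure. Lemma 3 supplies the approximation on a cube, lemma 4 bounds the error on each region, and lemma 5 measures the effect of a contraction.

**Lemma 3**

Let $\sigma$ be a measure on $W$ with density at most 1. For each $K\ge1$, there is a nonnegative measure $\tau$ on $3W$ with at most $K$ atoms, the same mass and first moment as $\sigma$, and $e_m(\sigma,\tau)\le C\rho(K)$.

*Proof*

It suffices to find $\tau$ on $W$ with the right mass. Translating it by the difference of the barycenters then corrects the first moment and at most doubles $e_m$. We may assume that $K$ is large. For $m=1$ and $m\ge4$, we normalize $\sigma$ to have mass 1.

*Case $m=1$.* Siegel [19, theorem 1] proves that any probability measure on the sphere $S^d$ can be replaced by one with at most $K$ atoms so that the integrals of $y\mapsto|u\cdot y|$, $u\in S^d$, all change by at most $CK^{-1/2-3/(2d)}$. Apply this to the direction of $(\xi,1)$, weighted by its length. We obtain vectors $(y_j,b_j)$, $j\le K$, such that

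$$
\Big|\int|w\cdot\xi+b|\,d\sigma-\sum_j|w\cdot y_j+bb_j|\Big|\le C\rho(K)\,|(w,b)|\quad\text{for all }(w,b).\tag{1}
$$

Changing signs, we may take $b_j\ge0$. Since $|\xi_i-1|+|\xi_i+1|-2=0$ on $W$, (1) gives $\sum_j(|y_{ji}|-b_j)_+\le C\rho(K)$. We may therefore truncate each $y_{ji}$ to $[-b_j,b_j]$ and keep (1) with a larger $C$.

Place mass $b_j$ at $y_j/b_j\in W$ whenever $b_j>0$. By (1) with $w=0$, the total mass is $1+O(\rho(K))$, and we normalize it. A 1-Lipschitz convex function on a compact interval is a constant plus a probability mixture of the functions $|\cdot-b|$ with $b$ in that interval. This case follows.

For the other cases we use two standard results. First, the 1-Lipschitz convex functions on a fixed ball of $R^m$ that vanish at its center have uniform $u$-nets of size $\exp(Cu^{-m/2})$ (Bronshtein [7]). Second, let a centered process $Y_g$ have subgaussian increments of scale $a\|g-g'\|_\infty$ on a class that contains $0$, with $Y_0=0$, diameter $D$ and covering numbers $N(u)$. Dudley's inequality [22, theorem 8.1.6] gives, with probability at least $1-2e^{-z^2}$,

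$$
\sup_g|Y_g|\le Ca\Big(\int_0^D\sqrt{\log N(u)}\,du+zD\Big).\tag{2}
$$

*Case $m\ge4$.* Let $\tau$ be the empirical measure of $K$ independent samples. Combining Bronshtein's net with a net for $P$, the 1-Lipschitz members of $\mathcal C_m$ with $g(0)=0$ have $\log N(u)\le Cu^{-m/2}$ on $W$. Apply (2) to a maximal $u_0$-separated subset containing $0$, where $u_0=K^{-2/m}$. With positive probability,

$$
e_m(\sigma,\tau)\le2u_0+CK^{-1/2}\int_0^C\max\{u,u_0\}^{-m/4}du\le C\rho(K).
$$

*Case $m=2,3$.* We stratify as in [4]. Divide $W$ into $n^d$ cells of side $h=2/n$, where $n$ is the largest integer with $(d+1)n^d\le K$. At an arbitrarily small cost in $e_m$, make $\sigma$ finitely supported without changing the mass of any cell.

Within a cell, the nonnegative measures on this finite support with the correct mass and first moment form a polytope. Its vertices have at most $d+1$ atoms. Choose a random vertex whose expectation is the restriction of $\sigma$, independently for each cell, and let $\tau$ be the sum.

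Let the *tube* $\mathcal T(P,y)$ be the union of the cells whose centers are mapped by $P$ into $y+[0,h)^m$. On the tube, $|P\xi-y|\le r:=2\sqrt d\,h$. Comparing volumes, it has at most $Ch^{m-d}$ cells. There are at most $(2n)^C$ distinct tubes, because each is selected from the centers by $2m$ half-spaces.

Fix a nonempty tube $\mathcal T$. Consider on it the functions $\psi((P\xi-y)/h)$, where $(P,y)$ is any pair defining $\mathcal T$, and $\psi$ is convex and 1-Lipschitz with $\psi(0)=0$. This class has bounded diameter and $\log N(u)\le Cu^{-m/2}+C\log(Cn/u)$. By Hoeffding's inequality, its integrals over $\mathcal T$ against $\tau-\sigma$ have increments of scale $Ch^dh^{(m-d)/2}$. The integral in (2) converges because $m<4$. A union bound therefore gives one $\tau$ with

$$
\Big|\int_{\mathcal T(P,y)}\psi\Big(\frac{P\xi-y}h\Big)d(\tau-\sigma)\Big|\le Ch^{(d+m)/2}\sqrt{\log 2n}\quad\text{for all }P,y,\psi.\tag{3}
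$$

Now let $g=\phi(P\,\cdot)$ be 1-Lipschitz. By mollification we may take $\phi$ smooth. The tubes with $y\in hZ^m$ partition $W$. Let $\phi_y$ be $\phi$ minus its tangent at $y$, and let $L_y$ be the Lipschitz constant of $\phi_y$ on the ball $B(y,r)$. The mean $a(u)$ of $\phi_y$ on the sphere of radius $u$ about $y$ is convex and nondecreasing, with $a(0)=0$. Convexity and the divergence theorem give

$$
L_y\le\frac1r\sup_{B(y,2r)}\phi_y\le\frac Cr\,a(3r)\le Ca'(3r)\le Ch^{1-m}\int_{B(y,3r)}\Delta\phi .
$$

The balls belonging to nonempty tubes have bounded overlap and lie in a fixed ball. On that ball $\int\Delta\phi\le C$, since $|\nabla\phi|\le1$. Hence $\sum_yL_y\le Ch^{1-m}$. Affine functions are integrated exactly on each cell, so (3) yields

$$
\Big|\int g\,d(\tau-\sigma)\Big|\le C\sum_yhL_y\,h^{(d+m)/2}\sqrt{\log2n}\le Ch^{2+(d-m)/2}\sqrt{\log 2n}\le C\rho(K).\qquad\square
$$

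**Lemma 4**

Let $g\in\mathcal C_m$ be nonnegative and put $J_s=\int_{R_s+M_s/4}g\,d\xi$. Then

$$
0\le\int g\,d(\nu_s-\mu_s)\le CJ_s\quad\text{if }q=\delta,\qquad
\Big|\int g\,d(\nu_s-\mu_s)\Big|\le Cq^{-1/2}\rho(K)J_s\quad\text{if }q>\delta.
$$

*Proof*

By symmetry of $M_s$, the value $g(\xi)$ is at most the average of $g$ over $\xi+M_s/8$. Therefore

$$
0\le g\le 8^dJ_s/\mathrm{vol}(M_s)\quad\text{on }R_s+M_s/8.\tag{4}
$$

If $q=\delta$, the lower inequality follows from convexity. The upper one follows from (4) and $\mu(R_s)\le C\,\mathrm{vol}(M_s)$.

If $q>\delta$, use the coordinates of step 3, but keep $J_s$ and $\mathrm{vol}(M_s)$ at their original values. The density of $\mu_s$ is now at most $C\,\mathrm{vol}(M_s)$. Each tripled cube lies in $R_s+W/25$, while (4) holds on $R_s+W/8$. Thus $g$ has Lipschitz constant at most $CJ_s/\mathrm{vol}(M_s)$ on each tripled cube. Lemma 3 bounds the error by $C\rho(K_s)J_s$. Finally, $\rho(K_s)\le q^{-1/2}\rho(K)$, because $K_s\le K$ and $\alpha\le2$. □

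Write $\xi=ry$ with $y\in\partial\Xi$. Then $r=1-\min_i\ell_i(\xi)$, and $d\xi=r^{d-1}dr\,d\omega(y)$ for a finite measure $\omega$. For a normalized convex $g$, put

$$
F(r)=\int_{\partial\Xi}g(ry)\,d\omega(y),\qquad I(\lambda)=\int g\,d\mu^\lambda .
$$

Both functions are convex and nondecreasing on $[0,\infty)$ and vanish at 0.

**Lemma 5**

If $0<a\le2$ and $b\ge a$, then $I(b)-I(a)\ge c(b-a)F(a)$.

*Proof*

Since $g(b\xi)\ge g(a\xi)$, we may use the lower bound on the density. With $F'$ the right derivative,

$$
I(b)-I(a)\ge c\int_0^1r^{d-1}[F(br)-F(ar)]\,dr\ge c(b-a)\int_0^1r^dF'(ar)\,dr .
$$

Both factors in the last integrand are nondecreasing. By Chebyshev's integral inequality, the integral is at least $F(a)/((d+1)a)$. □

**Theorem 1**

Let $\mu$ be regular and $1\le m\le d$. For every $K\ge1$, there are a distribution $\nu$ with at most $K$ atoms and a number $0<\varepsilon\le\min\{1,C\rho(K)\}$ such that

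$$
\mu^{1-\varepsilon}\preceq_m\nu\preceq_m\mu.\tag{5}
$$

In particular, $e_m(\mu,\nu)\le C\rho(K)$.

*Proof*

For bounded $K$, take one atom at the origin and $\varepsilon=1$. Otherwise run the procedure. Each $\nu_s$ has the mass and first moment of $\mu_s$, so $\tilde\nu$ is a distribution of mean zero. Let $g\in\mathcal C_m$ be normalized.

On $R_s+M_s/4$, we have $\ell_i\in(s_i/4,5s_i/4]$ if $s_i>\delta$, and $\ell_i\in[-\delta/4,5\delta/4]$ if $s_i=\delta$. Hence each point lies in at most $4^p$ of these sets. Those of depth $q\ge2\delta$ lie in the shell $1-5q/4\le r\le1-q/4$. Those of depth $\delta$ lie in the shell $1-5\delta/4\le r\le1+\delta/4$. It follows that

$$
\sum_{\text{depth }q}J_s\le CqF(1-\delta/2)\quad(q\ge2\delta),\qquad\sum_{\text{depth }\delta}J_s\le C\delta F(1+\delta).
$$

The sum of $q^{1/2}$ over the powers of two $q\le1$ is bounded. Lemma 4 therefore gives

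$$
-C_1\rho(K)F(1-\delta/2)\le\int g\,d\tilde\nu-I(1)\le C_2\delta F(1+\delta),
$$

where $C_1$ and $C_2$ do not depend on $C_0$ or $A$. By lemma 5,

$$
I(1)-I(1-\delta/2)\ge \tfrac c2\,\delta F(1-\delta/2),\qquad I(1+A\delta)-I(1+\delta)\ge c(A-1)\delta F(1+\delta).
$$

Choose $C_0\ge2C_1/c$ and $A=1+C_2/c$. Then $I(1-\delta/2)\le\int g\,d\tilde\nu\le I(1+A\delta)$. Step 4 gives (5) with $\varepsilon=(A+1)\delta$.

It remains to count the atoms. There are at most $C(\log(2/q))^p$ regions of depth $q$. Each has at most $C$ vertices, since it is defined by at most $2p$ inequalities. As $\delta\ge K^{-2}$, the number of atoms is at most

$$
C\sum_q(\log(2/q))^p(q^{1/4}K+1)\le CK+C(\log 2K)^{p+1}\le CK.
$$

Running the procedure with $\lfloor K/C\rfloor$ in place of $K$ gives the stated count. Finally, (5) implies $e_m(\mu,\nu)\le e_m(\mu,\mu^{1-\varepsilon})\le\varepsilon\int|\xi|\,d\mu$. □

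The left side of (5) allows refinement without a restart of the decomposition.

**Corollary 1**

Let $\mu_2,\dots,\mu_T$ be regular. There are distributions $\nu_{(k)}=(\nu_{2,k},\dots,\nu_{T,k})$, $k\ge1$, with at most $C(2^kk^\beta)^{1/\alpha}$ atoms per period, such that every CNSP of noise rank at most $m$ satisfies

$$
v(\mu^{1-2^{-k}})\le v(\nu_{(k)})\le v(\nu_{(k+1)})\le v(\mu),\qquad v(\nu_{(k)})\to v(\mu).
$$

Every cut for $\nu_{(k)}$ remains valid for all later refinements and for $\mu$. Under the additional assumption of lemma 1(b), the gap is at most $C2^{-k}\sum_tL_t$.

*Proof*

Apply theorem 1 with $\varepsilon\le2^{-k-1}$ and contract by a further factor $1-2^{-k-1}$. This gives

$$
\mu_t^{1-2^{-k}}\preceq_m\nu_{t,k}\preceq_m\mu_t^{1-2^{-k-1}}\preceq_m\nu_{t,k+1}.
$$

Now use lemmas 1 and 2. □

For $\varepsilon<1$, the scenarios in (5) also give the upper bound $v(\nu^{1/(1-\varepsilon)})$, which may be infinite when recourse is incomplete. Theorem 1 does not extend to all convex supports. For a ball, (5) forces the convex hull of the atoms to lie between $(1-\varepsilon)\Xi$ and $\Xi$, and this takes at least $c\varepsilon^{-(d-1)/2}$ points.

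## 4 Limits on lower bounding approximations

We next show that the exponent $\alpha$ cannot be raised. The following lemma is an application of Shannon's lower bound from rate-distortion theory.

**Lemma 6**

Suppose that $\mu$ is supported in $[-R,R]^d$ and that its first $m$ coordinates have joint density at most $D$. If $\nu\preceq_m\mu$ has $K$ atoms and $e_1(\mu,\nu)\le\varepsilon$, then $K\ge D^{-1}(4\pi eR\varepsilon)^{-m/2}$.

*Proof*

The marginals on the first $m$ coordinates are in the convex order. By Strassen's theorem [21], they are the distributions of vectors $U$ (for $\mu$) and $V$ (for $\nu$) with $E[U\mid V]=V$. Testing the square of each coordinate gives

$$
E|U-V|^2=E|U|^2-E|V|^2\le2Rm\varepsilon .
$$

Let $\mathsf h$ denote differential entropy. The mutual information of $U$ and $V$ is at most $\log K$, and the normal distribution maximizes entropy for a given second moment. Thus

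$$
\log K\ge \mathsf h(U)-\mathsf h(U-V)\ge-\log D-\frac m2\log(4\pi eR\varepsilon).\qquad\square
$$

**Theorem 2**

(a) If $\mu$ is regular and $\nu\preceq_m\mu$ has at most $K$ atoms, then

$$
e_m(\mu,\nu)\ge e_1(\mu,\nu)\ge c\max\{K^{-2/m},\,K^{-1/2-3/(2d)}\}.
$$

If $\nu$ consists of conditional means, then $e_1(\mu,\nu)\ge cK^{-2/d}$.

(b) Let $m\in\{2,3\}$ and $d\ge m$. For every large $K$, there is a regular $\mu$ on $W$, with density between $1/2$ and $3/2$ times the uniform density, such that every $\nu\preceq_m\mu$ with at most $K$ atoms has

$$
e_m(\mu,\nu)\ge cK^{-\alpha}(\log K)^{-3/2}.
$$

*Proof*

(a) Lemma 6 gives the bound $cK^{-2/m}$. With $m=d$, it gives the bound for conditional means.

The remaining bound adapts the harmonic analysis argument of [5]. Put $\sigma=\mu-\nu$ and $\varepsilon=e_1(\mu,\nu)$. For a unit vector $\theta$, the function $D_\theta(b)=\int(\theta\cdot\xi-b)_+\,d\sigma$ is bounded by $\varepsilon$ and vanishes outside a fixed interval. Its second derivative is the image of $\sigma$ under $\xi\mapsto\theta\cdot\xi$. Hence the Fourier transforms satisfy $|\hat\sigma(u\theta)|=u^2|\hat D_\theta(u)|$. Polar coordinates and Plancherel's theorem give

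$$
\int|\hat\sigma(\zeta)|^2|\zeta|^{-d-3}d\zeta\le C\varepsilon^2 .
$$

Divide a fixed cube inside $\Xi$ into between $2K$ and $CK$ cubes of side $h$. At least half have no atom in their interior. Place a scaled copy of a fixed smooth nonnegative bump of height 1 in each of these, and let $w$ be the sum. Then $\int w\,d\sigma\ge c$. The derivatives of $w$ of order $j\le d+3$ have $L^2$ norm at most $Ch^{-j}$, so $\int|\hat w|^2|\zeta|^{d+3}d\zeta\le Ch^{-d-3}$. The Cauchy–Schwarz inequality now gives $c\le C\varepsilon h^{-(d+3)/2}$, as required.

(b) We construct more well separated densities than $K$ atoms can represent.

Take a real radial function $\chi$ on $R^m$ with $\chi(0)=1$ whose Fourier transform is smooth and has compact support away from the origin. Put $\psi(\xi)=E_P\,\chi(P\xi)$, where $P$ is uniformly distributed. The Fourier transform of $\psi$ is a multiple of $|\zeta|^{m-d}\hat\chi(|\zeta|)$. Thus $\psi$ is even, analytic and rapidly decreasing, with $\psi(0)=1$.

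On the unit ball, let $b$ be a small positive multiple of $\psi$ minus its average over that ball. Put $b=0$ elsewhere. Then $|b|\le1/2$, the function $b$ is even, $\int b=0$, and $c_0:=\int\psi b>0$. Fix $L\ge2$ so large that

$$
\sum_{k\in Z^d\setminus\{0\}}\Big|\int\psi(\xi+Lk)\,b(\xi)\,d\xi\Big|\le c_0/2 .
$$

Divide $W$ into $N$ cubes of side $Lh$ with centers $y_j$. For $\eta\in\{-1,1\}^N$, define

$$
d\mu_\eta=2^{-d}\Big(1+\sum_j\eta_j\,b\Big(\frac{\xi-y_j}h\Big)\Big)d\xi\ \text{ on }W,\qquad w_\eta(\xi)=\sum_j\eta_j\,\psi\Big(\frac{\xi-y_j}h\Big).
$$

Each $\mu_\eta$ has mean zero and the required density bounds. By the choice of $L$, each position where $\eta$ and $\eta'$ differ contributes at least $2^{-d}h^dc_0$ to $\int w_\eta\,d(\mu_\eta-\mu_{\eta'})$. Hence

$$
\int w_\eta\,d(\mu_\eta-\mu_{\eta'})\ge c\quad\text{if $\eta$ and $\eta'$ differ in at least $N/4$ positions.}\tag{6}
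$$

We have $w_\eta(\xi)=E_P\,w_{\eta,P}(P\xi)$, where $w_{\eta,P}(y)=\sum_j\eta_j\chi((y-Py_j)/h)$. Let $S(\eta,P)$ be the largest norm of the gradient or Hessian of $w_{\eta,P}$ on $|y|\le\sqrt d$. Adding $S|y|^2/2$ makes $w_{\eta,P}$ convex on that ball. So it is there a difference of two convex $CS$-Lipschitz functions, and

$$
\int w_\eta\,d(\mu_\eta-\mu_{\eta'})\le C\,E_PS(\eta,P)\;e_m(\mu_\eta,\mu_{\eta'}).\tag{7}
$$

Any ball of radius $h$ contains at most $Ch^{m-d}$ of the points $Py_j$. Since $\chi$ and its derivatives decrease rapidly, each first or second derivative of $w_{\eta,P}$ at a point is a signed sum whose coefficients have Euclidean norm at most $Ch^{-2-(d-m)/2}$. The third derivatives are at most $Ch^{m-d-3}$. For uniformly random signs, Hoeffding's inequality on a net of mesh $h^d$ gives

$$
E_\eta S(\eta,P)\le S_0:=Ch^{-2-(d-m)/2}\sqrt{\log N}\le CN^{\alpha}\sqrt{\log N}.
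$$

At least half of the sign vectors therefore satisfy $E_PS\le2S_0$. A Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}$ of all sign vectors. A greedy choice gives at least $e^{N/8}/2$ vectors with $E_PS\le2S_0$ and mutual distances at least $N/4$. By (6) and (7), their distributions are separated in $e_m$ by $3\Delta$, where $\Delta=cN^{-\alpha}(\log N)^{-1/2}$.

Rounding atoms and weights shows that the distributions on $W$ with at most $K$ atoms have a $K^{-2}$-net in $e_m$ of size $e^{CK\log K}$. Choose $N$ of order $K\log K$ so that $e^{N/8}/2$ exceeds this size. Since $\alpha\le1$, we have $\Delta\ge cK^{-\alpha}(\log K)^{-3/2}>2K^{-2}$ for large $K$. If each chosen $\mu_\eta$ were within $\Delta$ of such a distribution, two of them would be within $2\Delta+2K^{-2}<3\Delta$ of each other. This is a contradiction. □

For $m=1$ and $m\ge5$, theorems 1 and 2 determine the best error up to a constant for every regular distribution. For $m=4$, they do so up to a logarithm. For $m=2,3$, they do so up to logarithms in the worst case over the density. Also, $\alpha>2/d$ exactly when $m<d$. Table 1 illustrates the difference.

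**Table 1.** Power of $1/\varepsilon$ in the number of scenarios per period for $d=20$, ignoring logarithms.

| Noise rank $m$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Conditional means, at least | 10 | 10 | 10 | 10 | 10 | 10 | 10 |
| Theorem 1 | 1.74 | 1.82 | 1.90 | 2 | 2.5 | 5 | 10 |

## 5 Many uniform returns

The constants above depend on $d$. We now examine this dependence for uniformly distributed returns, the case used in the energy model of [2]. We take the returns independent and scale them so that $\mu$ is uniform on $W$. All constants in this section are absolute.

Let $N_m(d,\varepsilon)$ be the least number of atoms of a distribution $\nu\preceq_m\mu$ with $e_m(\mu,\nu)\le\varepsilon$. Put

$$
\Lambda(\theta)=\log\frac{\sinh\theta}\theta,\qquad\Lambda^*(u)=\sup_\theta\{\theta u-\Lambda(\theta)\},\qquad H(\xi)=\sum_{i=1}^d\Lambda^*(\xi_i).
$$

For $\theta>0$, differentiation gives $0<1-\Lambda'(\theta)\le1/\theta$ and $0<\Lambda''(\theta)\le1/\theta^2$. Since $(\Lambda^*)'$ is the inverse of $\Lambda'$, it follows that $0\le\Lambda^*(u)\le-\log(1-|u|)$. Also, $\Lambda^*(u)=\int_0^\infty(|u|-\Lambda'(\theta))_+\,d\theta$. Its mean on $[-1,1]$ is therefore

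$$
\kappa=\frac12\int_0^\infty(1-\Lambda'(\theta))^2d\theta=\int_0^\infty\Big(\frac1u-\frac1{e^u-1}\Big)^2du .
$$

Dyer, Füredi and McDiarmid [8] found this constant in the threshold for the convex hull of random points to fill a cube. Its value is $\log2\pi-\gamma-1/2$, where $\gamma$ is Euler's constant [9], so $e^\kappa=2.1396\ldots$.

The next lemma is a simple form of the known relation between half-space depth and the Cramér transform [6, 8].

**Lemma 7**

If $g\ge0$ is convex and $\xi$ is interior to $W$, then $g(\xi)\le9e^{H(\xi)+2\sqrt d}\int g\,d\mu$.

*Proof*

Choose $\theta$ with $\Lambda'(\theta_i)=\xi_i$, and let $\mu_\theta$ have density $\exp(H(\xi)+\theta\cdot(y-\xi))$ with respect to $\mu$. This distribution is log-concave and has mean $\xi$. Under it, $\theta\cdot y$ has variance $\sum_i\theta_i^2\Lambda''(\theta_i)\le d$.

There is a closed half-space $S$ containing $\xi$ on which $g\ge g(\xi)$. A half-space containing the mean of a log-concave distribution has probability at least $1/e$ [13]. With Chebyshev's inequality, this gives

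$$
\frac19\le\frac1e-\frac14\le\mu_\theta\big(S\cap\{\theta\cdot(y-\xi)\le2\sqrt d\}\big)\le e^{H(\xi)+2\sqrt d}\mu(S).
$$

Now use $g(\xi)\mu(S)\le\int g\,d\mu$. □

**Theorem 3**

Let $\mu$ be uniform on $[-1,1]^d$, let $1\le m\le d$ and $0<\varepsilon\le1/2$, and put $L=\log(d/\varepsilon)$. Then

$$
(\kappa-\sqrt{2\varepsilon})\,d\le\log N_m(d,\varepsilon)\le\kappa d+C(\sqrt{dL}+mL).
$$

In particular, if $d\to\infty$, $\varepsilon\to0$ and $mL=o(d)$, then

$$
N_m(d,\varepsilon)^{1/d}\to2\pi e^{-\gamma-1/2}=2.1396\ldots
$$

Every set of conditional means with $e_m(\mu,\nu)\le\varepsilon$ has at least $(\pi e\varepsilon)^{-d/2}$ atoms.

*Proof*

The last statement is lemma 6 with $m=d$, $R=1$ and $D=2^{-d}$.

*Lower bound.* Suppose that $\nu\preceq_m\mu$ has masses $p_j$ at $K$ points $y_j$ and that $e_m(\mu,\nu)\le\varepsilon$. Testing $e^{\theta\cdot\xi}$ gives $p_je^{\theta\cdot y_j}\le\exp\sum_i\Lambda(\theta_i)$ for all $\theta$. Hence $\log(1/p_j)\ge H(y_j)$, and

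$$
\log K\ge\sum_jp_j\log(1/p_j)\ge\int H\,d\nu .
$$

For $a>0$, the function $u\mapsto\int_0^a(|u|-\Lambda'(\theta))_+\,d\theta$ is a convex $a$-Lipschitz minorant of $\Lambda^*$. Its mean on $[-1,1]$ is at least $\kappa-1/(2a)$. Applying it to each coordinate gives $\int H\,d\nu\ge d(\kappa-1/(2a)-a\varepsilon)$. Take $a=(2\varepsilon)^{-1/2}$.

*Upper bound.* We sample from $\mu$, move the points with large $H$ to the origin, and contract the others. Put

$$
\delta=\frac\varepsilon{4\sqrt d},\qquad\eta=\frac\delta4,\qquad r=\frac\delta{8\sqrt d}.
$$

The variables $\Lambda^*(\xi_i)$ are independent, nonnegative and dominated by standard exponential variables. By Bernstein's inequality, the set $G=\{H\le\kappa d+C(\sqrt{dL}+L)\}$ has $\mu(G^c)\le\eta$ for a suitable $C$. Lemma 7 gives $M\ge1$ such that

$$
\log M\le\kappa d+C(\sqrt{dL}+L),\qquad\sup_Gg\le M\int g\,d\mu\quad\text{for all convex }g\ge0.\tag{8}
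$$

Take a net of the matrices $P$ with mesh $r/(4\sqrt d)$ in operator norm. For each member $P'$, partition $W$ by the inverse images under $P'$ of grid cubes of diameter $r/2$. There are at most $e^{CmdL}$ partitions, each with at most $J=e^{CmL}$ cells. For every $P$, one of these partitions has $\operatorname{diam}(PS)\le r$ for all its cells $S$.

Let $\tau$ be the empirical measure of $n$ independent samples, and put $b=\eta/(MJ)$. By Chernoff's bound with parameter $\log(1+\eta)$, a given set $S$ violates

$$
\tau(S)\le(1+\eta)\mu(S)+b\tag{9}
$$

with probability at most $(1+\eta)^{-nb}$. For $n=\lceil CmdL/(\eta b)\rceil$, some sample therefore satisfies (9) for all cells of all the partitions and for $G^c$. This choice has $\log 2n\le\log M+CmL$.

Define $\Gamma(\xi)=(1-\delta)\xi$ on $G$ and $\Gamma(\xi)=0$ elsewhere. Let $\nu'$ be the image of $\tau$ under $\Gamma$. Let $\nu$ be the average of $\nu'$ and its reflection through the origin. Then $\nu$ has mean zero and at most $2n$ atoms.

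To prove $\nu\preceq_m\mu$, take a normalized $g=\phi(P\,\cdot)$, put $\bar g=\int g\,d\mu$, and use the partition associated with $P$. Jensen's inequality on half cubes gives $g\le2\bar g$ at the points $\pm\frac12$ on each coordinate axis. By convexity and $g(0)=0$,

$$
g(w)\le4\bar g\sum_i|w_i|\le\bar g/2\quad\text{whenever }|w|\le1/(8\sqrt d).
$$

If $\xi$ and $\xi'$ lie in the same cell, then $w=\frac{1-\delta}\delta P^{\top}P(\xi-\xi')$ has norm at most $1/(8\sqrt d)$. The points $(1-\delta)\xi$ and $(1-\delta)\xi'+\delta w$ have the same image under $P$. Hence $g((1-\delta)\xi)\le(1-\delta)g(\xi')+\delta\bar g/2$. Together with (8), this gives

$$
\sup_S g\circ\Gamma\le\min\Big\{(1-\delta)\inf_Sg+\frac\delta2\bar g,\ M\bar g\Big\}
$$

for each cell $S$. Multiplying by (9) and summing over the cells, we obtain

$$
\int g\,d\nu'\le(1+\eta)(1-\delta/2)\bar g+JbM\bar g\le\bar g .
$$

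The same holds for $g(-\xi)$, so $\nu\preceq_m\mu$.

Finally, let $g\in\mathcal C_m$ be 1-Lipschitz with $g(0)=0$, so that $|g|\le\sqrt d$ on $W$. For the associated partition, (9) gives $\sum_S|\tau(S)-\mu(S)|\le2(\eta+Jb)\le\delta$. Thus $|\int g\,d(\mu-\tau)|\le\sqrt d\,\delta+2r$. Since $\tau(G^c)\le\delta$, applying $\Gamma$ changes the integral by at most $2\sqrt d\,\delta$. Symmetrizing does not increase $e_m$, and so

$$
e_m(\mu,\nu)\le3\sqrt d\,\delta+2r\le\varepsilon.\qquad\square
$$

## 6 Conclusion

For serially independent convex programs with random transition matrices and regular distributions, conditional means give the best rate among universally valid lower bounding scenario sets only when the noise rank equals the number of random variables. For smaller rank, other scenario sets converge faster and still preserve every optimality and feasibility cut under refinement. For independent uniform returns, such guaranteed bounds still require exponentially many scenarios at small error, even at rank one. When $\varepsilon\to0$ and $m\log(d/\varepsilon)=o(d)$, the base of this growth is $2.1396\ldots$, while the base for conditional means is unbounded.

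Some questions remain. We have not determined the logarithmic factors for $2\le m\le4$, or the best exponent for an individual density when $m=2,3$. The sets of theorem 3 are not shown to be nested. Our constructions also rely on random choices and existence results. A scenario set has to be found only once for a given distribution and rank, but we have not given an efficient way to certify it.

## References

[1] I. Bárány and D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35, 1988, 274–291.

[2] J.R. Birge and C.H. Rosa, Parallel decomposition of large-scale stochastic nonlinear programs, Annals of Operations Research 64, 1996, 39–65.

[3] J.R. Birge and R.J-B Wets, Designing approximation schemes for stochastic optimization problems, in particular for stochastic programs with recourse, Mathematical Programming Study 27, 1986, 54–102.

[4] J. Bourgain and J. Lindenstrauss, Distribution of points on spheres and approximation by zonotopes, Israel Journal of Mathematics 64, 1988, 25–31.

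[5] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, Acta Mathematica 162, 1989, 73–141.

[6] S. Brazitikos and G. Chasapis, Sharp estimates for the Cramér transform of log-concave measures and geometric applications, arXiv:2405.07253.

[7] E.M. Bronshtein, ε-entropy of convex sets and functions, Siberian Mathematical Journal 17, 1976, 393–398.

[8] M.E. Dyer, Z. Füredi and C. McDiarmid, Volumes spanned by random points in the hypercube, Random Structures and Algorithms 3, 1992, 91–106.

[9] S. Finch and P. Sebah, Comment on "Volumes spanned by random points in the hypercube", Random Structures and Algorithms 35, 2009, 390–392.

[10] M. Forcier and V. Leclère, Generalized adaptive partition-based method for two-stage stochastic linear programs: geometric oracle and analysis, Operations Research Letters 50, 2022, 452–457.

[11] O. Guéant, Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures, arXiv:2610.07404.

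[12] G. Koshevoy and K. Mosler, Lift zonoids, random convex hulls and the variability of random vectors, Bernoulli 4, 1998, 377–399.

[13] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms 30, 2007, 307–358.

[14] F. Maggioni and G.Ch. Pflug, Guaranteed bounds for general nondiscrete multistage risk-averse stochastic optimization programs, SIAM Journal on Optimization 29, 2019, 454–483.

[15] F. Maggioni and A. Spinelli, A survey on bounding techniques for stochastic optimization problems, arXiv:2612.50172.

[16] M. Massa and P. Siorpaes, How to quantise probabilities while preserving their convex order, arXiv:2206.10514.

[17] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Mathematica 177, 1996, 55–73.

[18] J. Niles-Weed and P. Rigollet, Estimation of Wasserstein distances in the spiked transport model, Bernoulli 28, 2022, 2663–2688.

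[19] J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

[20] Y. Song and J. Luedtke, An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse, SIAM Journal on Optimization 25, 2015, 1344–1367.

[21] V. Strassen, The existence of probability measures with given marginals, Annals of Mathematical Statistics 36, 1965, 423–439.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
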